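# On the probability of lower level degeneracy in bilevel problems with many convex followers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower level degeneracy can be stable at solutions of bilevel problems, whereas solutions of generic generalized semi-infinite problems avoid it. We determine how often it occurs for a leader with $n$ variables and a random linear cost term who averages over $r\to\infty$ independent, identically distributed convex followers with uniformly regular bases. We compute the limit of the expected number of interior local minimizers with exactly $j$ degenerate followers.

Suppose that the mean Hessian $A$ of the smooth pieces is positive semidefinite, as it is for linear or quadratic followers and a convex leader cost. Then the limit is given by the coefficients of $\det(A+tB_+)$, where $B_+$ is the mean curvature carried by convex kinks. After normalization this is the law of a sum of $n$ independent Bernoulli variables. Without upper level constraints, the number of degenerate followers at an interior global minimizer asymptotically dominates this law, and follows it exactly if there are no concave kinks. The reduction approach applies at that minimizer with probability tending to one if and only if $B_+$ vanishes at the limit solution, as it does in the semi-infinite case.

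**Keywords:** Bilevel programming, generalized semi-infinite programming, reduction approach, degeneracy, sample average approximation, determinantal measures.

**Mathematics Subject Classification:** 90C31, 90C34, 90C15, 60D05

## 1 Introduction

We study bilevel problems with one leader and $r$ followers,

$$
\begin{aligned}
(\mathrm{BL}_r):\quad &\min_{x\in X}\ c^Tx+\frac1r\sum_{l=1}^rF(x,y_l,\xi_l)\qquad\text{s.t. } y_l\text{ solves }Q(x,\xi_l),\ l=1,\dots,r,\\
&Q(x,\xi):\ \min_{y\in\mathbb R^m}\ f(x,y,\theta)+d^Ty\qquad\text{s.t. } g(x,y,\theta)\ge b .
\end{aligned}
$$

Here $X\subset\mathbb R^n$, the function $g$ has $q$ components, and the *types* $\xi_l=(\theta_l,b_l,d_l)$ are independent copies of a random element $\xi$. Sample average approximations of stochastic bilevel problems have this form. For $F=F_0(x)-f-d^Ty$ one obtains the generalized semi-infinite problem

$$
\begin{aligned}
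(\mathrm{GSIP}_r):\quad&\min_{x\in X,\,z}\ c^Tx+F_0(x)+\frac1r\sum_l z_l\\
&\text{s.t. } z_l+f(x,y,\theta_l)+d_l^Ty\ge0\ \text{ whenever } g(x,y,\theta_l)\ge b_l,\quad l=1,\dots,r.
\end{aligned}
$$

A follower is *degenerate* at $x$ if its solution violates the linear independence constraint qualification (LICQ) or strict complementarity. Let $K(x)$ be the number of degenerate followers. If $K(x)=0$, then under our assumptions the problem reduces near $x$ to a smooth one. This is the *reduction approach*, on which Newton-type methods rest.

Stein and Still [14] showed that a linear bilevel problem with fewer than $n$ upper level constraints has a degenerate follower at each vertex solution, and that such degeneracy survives perturbation. They conjectured that generic generalized semi-infinite problems have no such degeneracy at their solutions, and proved this in the linear case. Günzel, Jongen and Stein [7] established a nonlinear version. Generic bilevel problems have been analyzed for $n=1$ in [9] and through their Kuhn-Tucker reformulation in [1]. Lower level regularity under random perturbation, as $x$ ranges over the leader's domain, is studied in [8].

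For nonlinear bilevel problems, both $K=0$ and $K>0$ occur at solutions for open sets of data. Genericity arguments therefore cannot say how often the reduction approach fails, or which property of a problem decides this. We answer both questions for $(\mathrm{BL}_r)$, with $n$ fixed and $r\to\infty$, under assumptions A1–A3 of Section 2. In particular, the followers are convex and $c$ is random with a density $\rho$.

Let $\varphi(x)$ be the mean of the leader's cost $F$ at the follower's response. Averaging smooths the kinks of this cost, and

$$D^2\varphi=A+B_+-B_- .$$

The matrix $A$ comes from the smooth pieces, $B_+\succeq0$ from the convex kinks, and $B_-\succeq0$ from the concave kinks. If $A\succeq0$, we prove

$$
\mathbb E\sum_{x\text{ interior local minimizer}}t^{K(x)}\ \longrightarrow\ \int_X\rho(-\nabla\varphi(x))\,\det\big(A(x)+tB_+(x)\big)\,dx .\tag{1}
$$

If moreover the minimizer $x_c$ of $\varphi+c^Tx$ is almost surely interior, the global minimizer $x_r$ of $(\mathrm{BL}_r)$ satisfies

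$$
\limsup_{r\to\infty}\ \mathbb P\big(K(x_r)=0\big)\ \le\ \mathbb E\,\frac{\det A(x_c)}{\det(A+B_+)(x_c)} ,\tag{2}
$$

with equality if $B_-=0$. The two situations contrasted in [14] are the extreme cases: linear problems have $A=0$, and $(\mathrm{GSIP}_r)$ has $B_+=0$. Between them, the bound (2) is exponentially small in $n$ whenever $B_+\succeq\varepsilon A$ for a fixed $\varepsilon>0$.

We know of no earlier law of this kind for bilevel problems, but several ingredients are classical. The counting argument is of Kac-Rice type [2], and the weights for intersections of random hypersurfaces are familiar from stochastic geometry [12]. The closest precedent is the analysis of regression quantiles by Koenker and Bassett [10]. It sums over the sets of interpolated observations and corresponds to $A=B_-=0$. For global minimizers we use a theorem of Borcea, Brändén and Liggett [3].

Section 2 describes a single follower and defines $A$ and $B_\pm$. Section 3 counts local minimizers, and Section 4 treats the global one. Section 5 specializes the results to linear and semi-infinite problems. Section 6 extends the local count to upper level constraints.

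## 2 The lower level problem

Let $X$ be compact and convex with nonempty interior $X^\circ$, and let $U\supset X$ be bounded, open and convex. Constants $C$ do not depend on $r$, $x$ or $\xi$. We use the following notation.

- $\mathcal H^k$ is Hausdorff measure, and $\partial$ is the Clarke subdifferential.
- $\operatorname{vol}(u_1,\dots,u_j)$ is the square root of the Gram determinant.
- $A|T$ is the restriction of the quadratic form $A$ to the subspace $T$.
- $\det_+$ equals $\det$ on positive definite forms and $0$ otherwise. This function is continuous. Empty determinants equal $1$.

A *basis* at $(x,\xi)$ is a set $I$ of constraints, active at the solution $y$ of $Q(x,\xi)$, whose $y$-gradients are linearly independent and for which

$$
\nabla_yf+d=D_yg_I^T\lambda,\qquad g_I=b_I\tag{3}
$$

holds with some $\lambda\ge0$. By Carathéodory's theorem, every Kuhn-Tucker point has a basis. The following assumptions hold throughout.

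**A1** The parameter $\theta$ lies in a compact metric space. The vector $(b,d)$ is bounded and has a conditional Lebesgue density $\tau_\theta$. The vector $c$ is independent of the types and has a continuous density $\rho$ with compact support.

**A2** The functions $f,g$ are $C^3$ in $(x,y)$. They and their derivatives are continuous in $(x,y,\theta)$. The functions $f$ and $-g_i$ are convex in $y$. The function $F$ is Borel and $C^2$ in $(x,y)$, with $C^2$-norm bounded on bounded sets uniformly in $\xi$.

**A3** For all $x\in U$ and all $\xi$ in a Borel set $\Xi$ of probability one, $Q(x,\xi)$ has a unique solution $y(x,\xi)$, which is a Kuhn-Tucker point. For every basis, the Jacobian of (3) with respect to $(y,\lambda)$ is invertible. Its inverse, $y$ and $\lambda$ have norm at most $C$.

Assumption A3 requires neither LICQ nor strict complementarity. Provided the lower level problems are solvable, it holds in each of these cases:

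1. $f=0$ and $g=g_0(x,\theta)+My$, with a fixed matrix $M$ of rank $m$. Here one removes the null set of vectors $d$ spanned by fewer than $m$ rows of $M$.
2. $f$ is uniformly strongly convex in $y$, and $g=g_0(x,\theta)+My$ with any fixed $M$.
3. $f$ is uniformly strongly convex in $y$, and LICQ holds at the solution for all $x\in\overline U$ and all $\xi$ in the support.

In the first two cases the bounds hold because $M$ has finitely many submatrices. In the third they follow by compactness.

We only consider $\xi\in\Xi$, and we put

$$h(x,\xi)=F(x,y(x,\xi),\xi),\qquad \varphi(x)=\mathbb E\,h(x,\xi).$$

Each basis $I$ determines a local $C^2$ branch $(y^I,\lambda^I)$ of solutions of (3). Along this branch let $h^I=F(x,y^I,\xi)$, and define $v^I\in\mathbb R^q$ by

$$v^I_i=\lambda_i^I\quad(i\in I),\qquad v_i^I=g_i-b_i\quad(i\notin I).$$

The follower is nondegenerate exactly when $v^I>0$ for some basis. In that case $h$ is $C^2$ near $x$, and the second order sufficient condition holds by convexity and A3. Thus $K(x)=0$ means that every follower satisfies the reduction assumption $\mathrm{A2_{BL}}$ of [14].

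Let $Z(\xi)\subset U$ be the relatively closed set of degenerate points. A point of $Z(\xi)$ is *simple* if, for every basis $I$, exactly one component of $v^I$ vanishes.

**Lemma 1** *Fix $\xi$.*

*(a) The set of points with a given basis is closed in $U$. Near each $x$, the function $h$ is a continuous selection of the functions $h^I$, where $I$ runs over the bases at $x$. It is Lipschitz on $U$ with constant $C$.*

*(b) There is $\varepsilon>0$, independent of $\xi$, with the following property. In each ball of radius $\varepsilon$, all germs $h^I$ with the same $I$ belong to one function on that ball with $C^2$-norm at most $C$.*

*(c) At a simple point $x$, either $\partial h(x)$ is a singleton, or there are exactly two bases $I,I'$, the function $\sigma=h^I-h^{I'}$ has $\nabla\sigma(x)\neq0$, and near $x$*

$$h=\max\{h^I,h^{I'}\}\qquad\text{or}\qquad h=\min\{h^I,h^{I'}\}.\tag{4}$$

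*In the latter situation, $I$ and $I'$ remain bases on $\{\sigma=0\}$ near $x$, with the same vanishing components.*

PROOF. (a) Let $I$ be a basis at points $x_k\to x$. By A3, the pairs $(y,\lambda)$ at $x_k$ are bounded, and every cluster point is a Kuhn-Tucker pair at $x$ with invertible Jacobian. By convexity and uniqueness, $I$ is a basis at $x$. For large $k$ the pairs lie on its branch. Hence $y(\cdot,\xi)$ is locally a continuous selection of branches with uniformly bounded derivatives, and so it is uniformly Lipschitz [13, Ch. 4]. The assertions on $h$ follow.

(b) By A3, the smallest singular value of $D_yg_I$ is at least $1/C$. By (3) and (a), the pair $(y,\lambda)$ is therefore uniformly Lipschitz on the set where $I$ is a basis. Now apply the implicit function theorem, whose radii and bounds are uniform by A2 and A3.

(c) Let $J$ be the active set. If LICQ holds, the multiplier is unique and has exactly one zero $i\in J$. The bases are then $J$ and $J\setminus\{i\}$. If LICQ fails, each basis omits exactly one element of $J$ and has positive multipliers. The multiplier polyhedron then has dimension at most one, and different bases give different vertices. So there are at most two bases.

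If $\partial h(x)$ is not a singleton, there are two bases and $\nabla\sigma(x)\ne0$. On each side of $\{\sigma=0\}$, the function $h$ equals one of $h^I,h^{I'}$, and the two choices differ. This gives (4). By closedness, both sets are bases on the hypersurface. Its points are degenerate, and only the component that vanishes at $x$ can vanish nearby. □

In the two cases of (4) we call $x$ a point of the *convex wall* $W^+(\xi)$ or of the *concave wall* $W^-(\xi)$, respectively. We write $w=|\nabla\sigma(x)|$ for the size of the gradient jump.

We shall repeatedly use the following computation. Let $N=\{\sigma_1=\dots=\sigma_j=0\}$ with independent gradients, and let $u_s=u_0+\sum s_i\sigma_i$. The map $(x,s)\mapsto\nabla u_s(x)$ on $N\times\mathbb R^j$ has Jacobian

$$
\operatorname{vol}(\nabla\sigma_1,\dots,\nabla\sigma_j)\,\big|\det(\nabla^2u_s|T_xN)\big|,\tag{5}
$$

because its $s$-derivatives span the normal space of $N$. The next lemma is an elementary case of the boundedness of Hessian measures, cf. [4].

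**Lemma 2** *If $\sigma_1,\dots,\sigma_j$ have $C^2$-norm at most $C$ on a ball of radius $\varepsilon$, then*

$$\int_{\{\sigma=0\}}\operatorname{vol}(\nabla\sigma_1,\dots,\nabla\sigma_j)\,d\mathcal H^{n-j}\le C',$$

*where $C'$ depends only on $C,\varepsilon,n$.*

PROOF. Center the ball at $0$. Choose $u_0=C_1|x|^2$ such that $\nabla^2u_s\succeq \mathrm{Id}$ for all $s\in[-1,1]^j$. At a zero $x$ of $\sigma$, the vector $\nabla u_s(x)$ is a subgradient of the strongly convex function $\max_su_s$. It therefore determines $x$, and also $s$ if the gradients $\nabla\sigma_i(x)$ are independent. On such pairs the map $(x,s)\mapsto\nabla u_s(x)$ is injective and has bounded image. The area formula and (5) give the bound. □

**Lemma 3** *(a) For every $x\in U$ we have $\mathbb P(x\in Z(\xi))=0$.*

*(b) There are measures $\nu_x$, carried by the types for which $x$ is simple, and unit vectors $e(x,\xi)$ such that, for $j\le n$ and Borel $\Phi\ge0$,*

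$$
\mathbb E\int_{Z(\xi_1)\cap\dots\cap Z(\xi_j)}\Phi(x,\xi_1,\dots,\xi_j)\,d\mathcal H^{n-j}(x)
=\int_U\int\Phi\,\operatorname{vol}(e_1,\dots,e_j)\,d\nu_x^{\otimes j}\,dx ,\tag{6}
$$

*where $e_l=e(x,\xi_l)$. At wall points, $e$ is normal to the wall $\nu_x$-almost everywhere.*

*(c) Let $\nu_x^\pm$ be the restriction of $\nu_x$ to $\{\xi: x\in W^\pm(\xi)\}$, and put*

$$
A(x)=\mathbb E\,\nabla^2h(x,\xi),\qquad B_\pm(x)=\int w\,ee^T\,d\nu_x^\pm .
$$

*Then $\varphi$ is $C^1$ with $\nabla\varphi=\mathbb E\nabla h$. Its distributional Hessian is the integrable function $H=A+B_+-B_-$.*

PROOF. Fix $\theta$ and write $z=(b,d)\in\mathbb R^k$, $k=q+m$. For a basis $I$, equations (3) and the definition of $v^I$ express $z$ as a function of $(x,y,v^I)$. By A3, this function is a local diffeomorphism in $(y,v^I)$. Hence the components of $v^I$ are locally $C^2$ functions of $(x,z)$ with independent $z$-gradients.

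The degenerate pairs $(x,z)$ therefore lie in countably many hypersurfaces $\{v=0\}$ with $\nabla_zv\ne0$. The nonsimple ones lie in countably many manifolds of codimension two, which also have codimension two in each fiber $x=\text{const}$. This proves (a).

(b) Order the pairs $(I,i)$. To each degenerate $(x,\xi)$ assign the germ $v=v_i^I$ of the first pair for which $I$ is a basis and $v_i^I=0$. On the degenerate types define

$$
\nu_x(d\xi)=\frac{|\nabla_xv|}{|\nabla_zv|}\,\tau_\theta(z)\,\mathcal H^{k-1}(dz)\,\mathbb P(d\theta),\qquad e=\frac{\nabla_xv}{|\nabla_xv|},
$$

with $e$ arbitrary where $\nabla_xv=0$. The nonsimple types are $\nu_x$-null. The assertion on normals follows from Lemma 1(c).

Apply the coarea formula [6, 3.2.22] to both projections of a manifold $\{v_l(x,z_l)=0,\ l\le j\}$. This gives

$$
\int dz_1\cdots dz_j\int\Phi\,d\mathcal H^{n-j}(x)
=\int dx\int\Phi\,\frac{\operatorname{vol}(\nabla_xv_1,\dots,\nabla_xv_j)}{\prod_l|\nabla_zv_l|}\prod_l\mathcal H^{k-1}(dz_l).
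$$

Insert the densities, sum over disjoint Borel pieces of the hypersurfaces, and integrate over the $\theta_l$. The result is (6).

(c) The first assertion follows from (a) and dominated convergence. Now fix a direction $u\in\mathbb R^n$ and project the above manifolds along $(u,0)$. By Sard's theorem in equal dimensions, for almost all $\xi$, almost every line parallel to $u$ meets $Z(\xi)$ only in simple points at which all vanishing components $v_i^I$ have nonzero $u$-derivative. Such points are isolated on the line.

Along the line, $\nabla h$ is thus piecewise $C^1$. By Lemma 1(c) it jumps only on $W^\pm$, and there by $\pm w\,e\,\operatorname{sign}(e^Tu)$. Integration over the lines gives

$$
D^2h=\nabla^2h\,dx+w\,ee^T\,\mathcal H^{n-1}|_{W^+}-w\,ee^T\,\mathcal H^{n-1}|_{W^-}.
$$

These measures have uniformly bounded mass by Lemmas 1(b) and 2. Take expectations and use (6) with $j=1$. □

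## 3 Local minimizers and the reduction approach

Write $h_l=h(\cdot,\xi_l)$ and $\varphi_r=\frac1r\sum h_l$. Since the responses are continuous, the local minimizers of $(\mathrm{BL}_r)$ correspond to those of $\varphi_r+c^Tx$.

For a tuple $\mathbf e=(e_1,\dots,e_j)$, let $\mathbf e^\perp$ be its orthogonal complement. Define

$$
a_j(x)=\frac1{j!}\int w_1\cdots w_j\,\operatorname{vol}(\mathbf e)^2\,{\det}_+\big(A(x)|\mathbf e^\perp\big)\,d(\nu_x^+)^{\otimes j},\qquad j=0,\dots,n.\tag{7}
$$

In particular, $a_0=\det_+A$. By (6) and Lemmas 1(b) and 2,

$$
\int_X\int w_1\cdots w_j\operatorname{vol}(\mathbf e)^2\,d(\nu_x^+)^{\otimes j}\,dx\le C,\tag{8}
$$

so the $a_j$ are integrable.

**Lemma 4** *Let $A\succeq0$, and let $\nu$ be a finite measure on a bounded set of vectors $e$. Then*

$$
\det\Big(A+t\int ee^Td\nu\Big)=\sum_{j=0}^n\frac{t^j}{j!}\int\operatorname{vol}(\mathbf e)^2\det(A|\mathbf e^\perp)\,d\nu^{\otimes j}.
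$$

PROOF. By continuity we may assume $A\succ0$. The Cauchy-Binet formula gives the coefficient of $t^j$ as

$$\frac{\det A}{j!}\int\det\big(e_i^TA^{-1}e_k\big)_{i,k\le j}\,d\nu^{\otimes j}.$$

Jacobi's identity for complementary minors, in an orthonormal basis adapted to $\mathbf e^\perp$, gives $\det A\,\det(e_i^TA^{-1}e_k)=\operatorname{vol}(\mathbf e)^2\det(A|\mathbf e^\perp)$. □

**Theorem 1** *Assume A1–A3. For a Borel set $V\subset X^\circ$, let $\Lambda_{r,j}(V)$ be the expected number of local minimizers $x\in V$ of $(\mathrm{BL}_r)$ with $K(x)=j$. Then $\Lambda_{r,j}=0$ for $j>n$. For $j\le n$,*

$$\Lambda_{r,j}\ \longrightarrow\ \rho(-\nabla\varphi(x))\,a_j(x)\,dx\qquad\text{in total variation as }r\to\infty .$$

*For almost every $x$ with $A(x)\succeq0$ we have $\sum_ja_j(x)t^j=\det(A(x)+tB_+(x))$.*

PROOF. The last assertion is Lemma 4. Call a local minimizer in $X^\circ$ *regular* if every degenerate follower is at a wall point and the normals of these walls are independent. We first show that almost all of the count comes from regular minimizers, and then count those.

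*Step 1: patterns.* At a local minimizer $x\in X^\circ$ we have $-c\in\frac1r\sum\partial h_l(x)$. By Lemma 1(a) and [13, Ch. 4], the set $\partial h_l(x)$ is the convex hull of the gradients $\nabla h_l^I(x)$ for certain bases $I$ at $x$. Using only these bases, choose a representation with as few terms as possible:

$$
c=\Gamma(x,s):=-\nabla_xL(x,s),\qquad L=\frac1r\sum_l\sum_{I\in S_l}s_{l,I}\,h_l^I,\qquad s_{l,I}>0,\quad\sum_{I\in S_l}s_{l,I}=1 .
$$

Let $T=\{l:|S_l|\ge2\}$. For each $l\in T$, subtract one of the functions $h_l^I$, $I\in S_l$, from the others. This produces functions $\sigma_1,\dots,\sigma_j$, where $j=\sum_l(|S_l|-1)$.

Their gradients at $x$ are independent. Otherwise we could move $s$ along a linear relation until a weight vanishes. In particular, $|T|\le j\le n$.

We call $S=(S_l)_{l\in T}$ the *pattern*. Let $N_S$ be the set of points of $X^\circ$ at which all members of $S_l$ are bases of follower $l$, for $l\in T$, and the $\nabla\sigma_i$ are independent. By Lemma 1(b), $N_S$ lies in finitely many $C^2$ manifolds of dimension $n-j$. For each choice of bases for the other followers, $\Gamma$ is locally the restriction of a $C^1$ map between $n$-dimensional manifolds. Hence an $\mathcal H^{n-j}$-null subset of $N_S$ accounts only for a Lebesgue null set of vectors $c$.

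The set $N_S$ depends only on the types $\xi_l$, $l\in T$. For $l\notin T$, Lemma 3(a) and Fubini's theorem show that $N_S\cap Z(\xi_l)$ is almost surely $\mathcal H^{n-j}$-null. So almost surely, at every local minimizer, $T$ is exactly the set of degenerate followers. This proves $K\le n$. From now on we use $h_l$ itself in $L$ for $l\notin T$.

*Step 2: nonregular minimizers are rare.* Suppose that $|S_l|=2$ for all $l\in T$. By (6), almost surely $\mathcal H^{n-j}$-almost every point of $N_S$ is simple for all $l\in T$. Since $\partial h_l(x)$ is not a singleton for these $l$, Lemma 1(c) shows that minimizers with such a pattern are almost surely regular.

Every other pattern has $|T|\le j-1$. For given $j$ there are at most $Cr^{j-1}$ such patterns. By (5), the Jacobian of $\Gamma$ is

$$
r^{-j}\operatorname{vol}(\nabla\sigma_1,\dots,\nabla\sigma_j)\,\big|\det(\nabla^2_xL|\ker D\sigma)\big| .\tag{9}
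$$

The matrix $\nabla_x^2L$ is uniformly bounded. By the area formula and Lemma 2, each pattern contributes at most $Cr^{-j}$ minimizers in expectation. The expected number of nonregular minimizers is therefore $O(1/r)$.

*Step 3: an optimality criterion.* Consider a point at which exactly the followers $1,\dots,j$ are degenerate, on walls with independent normals. Let $c=\Gamma(x,s)$, where $s_l\in[0,1]$ is the weight of the first basis of follower $l$. This $s$ is unique. Outside a null set of vectors $c$, we have $s\in(0,1)^j$ and (9) is nonzero.

Near $x$,

$$
\varphi_r=L(\cdot,s)+\frac1r\sum_{l\le j}k_l,\qquad
k_l=\begin{cases}\max\{(1-s_l)\sigma_l,\,-s_l\sigma_l\}&\text{for a convex wall},\\ \min\{(1-s_l)\sigma_l,\,-s_l\sigma_l\}&\text{for a concave wall}.\end{cases}
$$

The function $L(\cdot,s)+c^T(\cdot)$ is stationary at $x$, and the $\sigma_l$ are part of a coordinate system. If wall $l$ is concave, changing only the coordinate $\sigma_l$ gives first order descent. If all walls are convex, then $\sum k_l$ vanishes on $\{\sigma=0\}$ and grows linearly with the distance from this manifold. Thus $x$ is a local minimizer exactly when all walls are convex and $\nabla_x^2L|\mathbf e^\perp\succ0$.

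*Step 4: counting.* Let $\Psi(x,c,\xi_1,\dots,\xi_r)$ be Borel and symmetric in the types, with $|\Psi|\le1$. Apply the area formula in $c$, using (9) and Step 3, and then apply (6). The expected sum of $\Psi$ over the regular minimizers with $K=j$ equals

$$
\binom rj r^{-j}\int_{X^\circ}\int\int_{(0,1)^j}w_1\cdots w_j\operatorname{vol}(\mathbf e)^2\ \mathbb E'\Big[\Psi\,\rho(\Gamma)\,{\det}_+(\nabla_x^2L|\mathbf e^\perp)\Big]\,ds\,d(\nu_x^+)^{\otimes j}\,dx .
$$

Here $\mathbb E'$ is expectation over $\xi_{j+1},\dots,\xi_r$, and $\Psi$ is evaluated at $c=\Gamma(x,s)$.

For fixed $x,\xi_1,\dots,\xi_j,s$, the law of large numbers gives $\Gamma\to-\nabla\varphi(x)$ and $\nabla_x^2L\to A(x)$. Define the finite measure

$$
dM_j=\frac1{j!}\,\rho(-\nabla\varphi(x))\,w_1\cdots w_j\operatorname{vol}(\mathbf e)^2\,{\det}_+(A(x)|\mathbf e^\perp)\,ds\,d(\nu_x^+)^{\otimes j}\,dx .
$$

By (8), dominated convergence and Step 2,

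$$
\mathbb E\sum_{\substack{x\in X^\circ\text{ local minimizer}\\K(x)=j}}\Psi=\int\mathbb E'[\Psi]\,dM_j+o(1),\tag{10}
$$

uniformly in $\Psi$. Functions $\Psi$ of $x$ alone give the theorem. □

Where $0<\sum_ia_i(x)<\infty$, put

$$\pi_j(x)=a_j(x)\Big/\sum_ia_i(x).$$

This is the limiting share of the expected number of local minimizers at $x$ that have $j$ degenerate followers. If also $A(x)\succeq0$, then

$$
\sum_j\pi_j(x)t^j=\prod_{i=1}^n(1-\eta_i+\eta_it),\tag{11}
$$

where $\eta_1,\dots,\eta_n\in[0,1]$ are the eigenvalues of $(A+B_+)^{-1}B_+$ at $x$. So $\pi(x)$ is the law of a sum of $n$ independent Bernoulli variables with means $\eta_i$.

**Remark.** Suppose that $A\succeq0$, that $\varphi$ is $C^2$, and that $\det H\ne0$ almost everywhere. By the area formula, the limit in (1) is

$$
\mathbb E\sum_{x\in X^\circ:\ \nabla\varphi(x)=-c}\frac{\det(A+tB_+)(x)}{|\det H(x)|}.
$$

On average, each critical point of the limit problem therefore produces $\det(H+B_-)/|\det H|$ local minimizers of the sampled problem. This includes saddle points and maxima. For smooth costs, in contrast, nondegenerate critical points of the two problems correspond one to one and have the same index [11].

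Some randomness in $c$ is needed. The sample median is an instance of $(\mathrm{BL}_r)$ with $c=0$, and for even $r$ it has a whole interval of minimizers.

## 4 The global minimizer

Let $x_r$ and $x_c$ be the global minimizers on $X$ of $\varphi_r+c^Tx$ and $\varphi+c^Tx$. Both are almost surely unique, because the optimal values are concave in $c$ and hence differentiable almost everywhere. The $h_l$ are uniformly bounded and Lipschitz, so almost surely $\varphi_r\to\varphi$ uniformly and $x_r\to x_c$.

An additional convex kink makes a local minimizer sharper, and so more likely to be global. Two lemmas make this precise. The first uses the contact set argument known from Jensen's lemma [5, Appendix].

**Lemma 5** *There are numbers $\delta(\gamma)\to0$, as $\gamma\downarrow0$, with the following property. For every continuous $\Phi$ on $X$, with probability at least $1-\delta(\gamma)$ there is $x\in X$ such that*

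$$\Phi(x')+c^Tx'\ge\Phi(x)+c^Tx+\gamma|x'-x|^2\qquad\text{for all }x'\in X .$$

PROOF. Let $\mathcal G$ be the closed set of vectors $c$ for which such a point $x=x(c)$ exists. Put $P(c)=c+2\gamma x(c)$. For $c,\tilde c\in\mathcal G$, adding the two growth inequalities gives

$$(c-\tilde c)^T(x(c)-x(\tilde c))\le-2\gamma|x(c)-x(\tilde c)|^2 .$$

Hence $P$ is $1$-Lipschitz. It also maps $\mathcal G$ onto $\mathbb R^n$: if $x$ minimizes $\Phi-\gamma|\cdot|^2+\hat c^T(\cdot)$, then $c=\hat c-2\gamma x$ lies in $\mathcal G$ and $P(c)=\hat c$.

Let $\rho_\gamma(\hat c)$ be the minimum of $\rho$ on the ball of radius $2\gamma\max_X|x|$ about $\hat c$. Then

$$\int_{\mathcal G}\rho\ \ge\ \int_{\mathcal G}\rho_\gamma\circ P\ \ge\ \int_{\mathbb R^n}\rho_\gamma .$$

The last integral does not depend on $\Phi$ and tends to $1$. □

A probability measure on the subsets of a finite set is *strongly Rayleigh* if its generating polynomial has no zero with all variables in the open upper half-plane. We use two facts from [3].

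- If $A\succeq0$, a nonzero polynomial $\det(A+\sum z_iu_iu_i^T)$ has no such zero [3, Prop. 3.2].
- For a strongly Rayleigh measure, the conditional law given cardinality $j+1$ stochastically dominates, with respect to inclusion, the conditional law given cardinality $j$, whenever both are defined [3, Thm. 4.19].

A *mark* at $x$ is a pair $\omega=(\xi,s)$ with $x\in W^+(\xi)$ and $s\in(0,1)$. If $0<a_j(x)<\infty$, let $\langle\cdot\rangle_j$ denote the average over $j$ marks. The types are weighted by the integrand of (7), and the $s_l$ are independent and uniform.

**Lemma 6** *Let $A(x)\succeq0$, and let $B_+(x)$ be finite. Let $R$ be a bounded, symmetric Borel function of finite lists of marks that does not decrease when a mark is added. Then $\langle R\rangle_j$ is nondecreasing on $\{j:a_j(x)>0\}$.*

PROOF. By (11), this set of indices is an interval. We may assume $\zeta=\operatorname{tr}B_+(x)>0$. Draw independent marks $\omega_1,\dots,\omega_N$ from the probability measure $\zeta^{-1}w\,d\nu_x^+\,ds$. By Lemma 4,

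$$
\det\Big(A+\frac\zeta N\sum_iz_ie_ie_i^T\Big)=\sum_{S\subset\{1,\dots,N\}}\alpha_S\prod_{i\in S}z_i,\qquad \alpha_S=\Big(\frac\zeta N\Big)^{|S|}\operatorname{vol}(\mathbf e_S)^2\det(A|\mathbf e_S^\perp).
$$

By the two quoted facts, the $\alpha$-weighted mean of $R(\omega_S)$ over $|S|=j$ is at most that over $|S|=j+1$, whenever both are defined. The law of large numbers for U-statistics gives

$$\sum_{|S|=j}\alpha_S\to a_j(x),\qquad \sum_{|S|=j}\alpha_SR(\omega_S)\to a_j(x)\langle R\rangle_j\qquad(N\to\infty).$$

The assertion follows. □

**Theorem 2** *Assume A1–A3 and $x_c\in X^\circ$ almost surely. Then $x_c$ has a density, $\pi(x_c)$ is almost surely defined, and the following holds.*

*(a) We have*

$$\limsup_r\mathbb P(K(x_r)=0)\le\mathbb E\,\pi_0(x_c),$$

*where $\pi_0=\det A/\det(A+B_+)$ if $A\succ0$, and $\pi_0=0$ otherwise. Moreover, $\mathbb P(K(x_r)=0)\to1$ if and only if $B_+(x_c)=0$ almost surely.*

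*(b) If $A\succeq0$ on $X$, then for every $k$*

$$\limsup_r\mathbb P(K(x_r)\le k)\le\mathbb E\sum_{j\le k}\pi_j(x_c).$$

*(c) If $A\succeq0$ on $X$ and $B_-=0$ almost everywhere on $X$, then $\mathbb P(K(x_r)=j)\to\mathbb E\,\pi_j(x_c)$ for every $j$.*

PROOF. *Step 1: a monotone substitute for global optimality.* Fix $x$ and marks $\omega_1,\dots,\omega_j$ as in (10), and let $c=\Gamma(x,s)$. Put

$$\Delta(x')=r\big[\varphi_r(x')-\varphi_r(x)+c^T(x'-x)\big].$$

With respect to the remaining $r-j$ types, define

$$R_r'=\mathbb P(\Delta\ge0\text{ on }X),\qquad R_r''=\mathbb P\big(\Delta\ge2\sqrt r\,|\cdot-x|^2\text{ on }X\big).$$

Apply (10) to the indicator of global optimality. Uniformly in Borel sets $V\subset X^\circ$,

$$
\mathbb P(x_r\in V,\ K(x_r)=j)=\int_{x\in V}R_r'\,dM_j+o(1).\tag{12}
$$

Applying (10) again, together with Lemma 5 for $\Phi=\varphi_r$, gives

$$
0\le\int(R_r'-R_r'')\,dM_j\le\delta(2/\sqrt r)+o(1).\tag{13}
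$$

Now take $r$ independent types $\xi'_l$, of which the first $r-j$ are the remaining types above. Put

$$
D_r(x')=\sum_{l=1}^r\big[h(x',\xi_l')-h(x,\xi_l')-\nabla h(x,\xi_l')^T(x'-x)\big].
$$

For a mark $\omega=(\xi,s)$ with wall function $\sigma$, let

$$\kappa_\omega(x')=\max\{(1-s)\nabla\sigma(x)^T(x'-x),\ -s\nabla\sigma(x)^T(x'-x)\}\ \ge0 .$$

Define

$$
R_r(x;\omega_1,\dots,\omega_j)=\mathbb P\Big(D_r+\sum_{l\le j}\kappa_{\omega_l}\ge\sqrt r\,|\cdot-x|^2\text{ on }X\Big).
$$

This function does not decrease when a mark is added.

The difference between $\Delta$ and $D_r+\sum\kappa_{\omega_l}$ consists of $2j$ remainder terms. Of these, $j$ come from the marks and $j$ from the extra types, which are almost surely nondegenerate at $x$. Each term is $O(|x'-x|^2)$ near $x$ and bounded on $X$. So the difference is at most $Y_r|x'-x|^2$ in absolute value on $X$, where $Y_r$ is almost surely finite and its law does not depend on $r$. Consequently

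$$R_r''-\mathbb P(Y_r>\sqrt r)\le R_r\le R_r'+\mathbb P(Y_r>\sqrt r).$$

By (13) and dominated convergence, we may replace $R_r'$ by $R_r$ in (12). Thus

$$
\mathbb P(x_r\in V,\ K(x_r)=j)=\int_Vm_{r,j}\,dx+o(1),\qquad m_{r,j}=\rho(-\nabla\varphi)\,a_j\,\langle R_r\rangle_j ,\tag{14}
$$

uniformly in $V$, with $m_{r,j}=0$ where $a_j=0$.

*Step 2: the law of the minimizer.* Let $m_r=\sum_jm_{r,j}$. Since $x_r\to x_c\in X^\circ$, equation (14) gives

$$
\int\psi\,m_r\,dx\to\mathbb E\,\psi(x_c)\tag{15}
$$

for continuous $\psi$. All $m_r$ are bounded by the integrable function $\rho(-\nabla\varphi)\sum_ja_j$. Hence $x_c$ has a density with the same bound, and (15) extends to bounded Borel $\psi$. In particular, $0<\sum_ja_j(x_c)<\infty$ almost surely.

*Step 3: conclusions.* Monotonicity of $R_r$ gives $\langle R_r\rangle_j\ge\langle R_r\rangle_0$ whenever both are defined. Thus $m_{r,0}\le\pi_0m_r$, and (14) and (15) give the inequality in (a). The expression for $\pi_0$ follows from Lemma 4.

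If $\mathbb P(K(x_r)=0)\to1$, then $\pi_0(x_c)=1$ almost surely, which forces $B_+(x_c)=0$. Conversely, $a_j=0$ for $j\ge1$ wherever $B_+=0$. So (14) and (15) give

$$\limsup_r\mathbb P(K(x_r)\ge1)\le\mathbb P(B_+(x_c)\ne0).$$

This proves (a).

If $A\succeq0$, then $\langle R_r\rangle_j$ is nondecreasing in $j$ by Lemma 6. Therefore

$$\sum_{j\le k}m_{r,j}\le m_r\sum_{j\le k}\pi_j,$$

and (b) follows from (14) and (15).

In (c) we have $H=A+B_+\succeq0$. Thus $\varphi$ is convex, and for almost every $c$ the equation $\nabla\varphi=-c$ has at most one solution in $X^\circ$. Outside a null set, the Sobolev map $\nabla\varphi$ is Lipschitz on each of countably many disjoint Borel sets. The area formula on these sets gives

$$\int_X\rho(-\nabla\varphi)\sum_ja_j\,dx=\int_X\rho(-\nabla\varphi)\det H\,dx\le1 .$$

On the other hand, $m_{r,j}\le\rho(-\nabla\varphi)a_j$ and $\int m_r\to1$. Hence $m_{r,j}\to\rho(-\nabla\varphi)a_j$ in $L^1$ for every $j$. With (14) and (15) this proves (c). □

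When both kinds of walls occur, Theorem 2 gives a bound only. We do not determine the exact law at the global minimizer in that case.

## 5 Linear problems and GSIP

If $f$ is quadratic and $g$ is affine in $(x,y)$, the branches $y^I$ are affine in $x$. If in addition $F$ is convex in $(x,y)$, then $A\succeq0$. The Bernoulli law (11) thus applies to this whole class. The next corollary lists its extreme cases.

**Corollary 1** *Assume A1–A3 and $x_c\in X^\circ$ almost surely.*

*(a) If $F,f,g$ are affine in $(x,y)$, then $\mathbb P(K(x_r)=n)\to1$. The expected number of interior local minimizers tends to the finite limit $\int_X\rho(-\nabla\varphi)\det B_+\,dx$.*

*(b) For $(\mathrm{GSIP}_r)$ we have $B_+=0$, and $\mathbb P(K(x_r)=0)\to1$.*

*(c) If $F=F_0(x)+f+d^Ty$, then $B_-=0$. If also $A\succeq0$, then $\mathbb P(K(x_r)=j)\to\mathbb E\,\pi_j(x_c)$ for all $j$.*

PROOF. In (a) we have $A=0$. Hence $a_j=0$ for $j<n$ and $a_n=\det B_+$, and Theorems 1 and 2 apply.

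For (b) and (c), consider the follower's optimal value near a simple point with two bases. If LICQ holds, both bases carry the same multiplier. The values of the two branches then have the same gradient, namely the $x$-gradient of the Lagrangian, so there is no wall.

If LICQ fails, both bases have positive multipliers. Each branch then solves the relaxation of $Q$ that keeps only the constraints of its basis. So the optimal value is the maximum of the two branch values. All walls of $h$ are therefore concave in (b) and convex in (c). Apply Theorem 2. □

**Example 1.** Let $X$ be the unit ball and $0<\alpha\le1$. Consider

$$
F=\tfrac12|x|^2+2n\,\epsilon\,y,\qquad Q(x,\xi):\ \min_{y\in\mathbb R}\ d\,y\quad\text{s.t. } y\ge b_1,\quad y-e^Tx\ge b_2 .
$$

The following variables are independent:

- $e$ is uniform on the unit sphere;
- $\epsilon=1$ with probability $\alpha$, and $\epsilon=-1$ otherwise;
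- $d$ and $b_1$ are uniform on $[1,2]$;
- $b_1-b_2$ is uniform on $[-1,1]$.

The response is $y=\max\{b_1,b_2+e^Tx\}$, and degeneracy means failure of LICQ. On $X^\circ$ one finds

$$A=\mathrm{Id},\qquad B_+=\alpha\,\mathrm{Id},\qquad B_-=(1-\alpha)\,\mathrm{Id},\qquad\varphi=\alpha|x|^2+\text{const}.$$

Let $\rho$ be supported in $\{|c|<2\alpha\}$. The expected number of interior local minimizers tends to $\big(\frac{1+\alpha}{2\alpha}\big)^n$. The reduction approach applies at the global minimizer with asymptotic probability at most $(1+\alpha)^{-n}$.

For $\alpha=1$, the number $K(x_r)$ is asymptotically binomial with parameters $n$ and $\frac12$. So LICQ holds for all followers at the solution with probability tending to $2^{-n}$, although at every fixed $x$ it holds with probability one.

## 6 Upper level constraints

In linear problems, each active upper level constraint replaces one lower level degeneracy [14, Section 4]. We extend this balance to the present setting. Add to $(\mathrm{BL}_r)$ the constraints

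$$\chi_r(x):=\frac1r\sum_lG(x,y(x,\xi_l),\xi_l)\ge\beta,\qquad\beta\in\mathbb R^p .$$

The components of $G$ satisfy the assumptions on $F$. The pair $(c,\beta)$ is independent of the types and has a continuous density $\rho$ with compact support. Put $\chi=\mathbb E\chi_r$.

Fix $E\subset\{1,\dots,p\}$. For $\mu\in\mathbb R_+^E$, define $h^\mu,\varphi^\mu,A,B_+,w,\nu_x^+$ as before, with $F-\mu^TG_E$ in place of $F$. We call $(x,\mu)$ a *minimizing pair* if $x\in X^\circ$ is a local minimizer with active set $E$ and

$$-c\in\frac1r\sum_l\partial h_l^\mu(x).$$

Let

$$
\rho_E(c,z)=\int_{\beta_i<z_i,\ i\notin E}\rho(c,z_E,\beta_{E^c})\,d\beta_{E^c}.
$$

Define $a_j^E(x,\mu)$ by (7), with the tuple $\mathbf e$ enlarged by the vectors $\nabla\chi_i(x)$, $i\in E$.

**Theorem 3** *Under A1–A3 and the assumptions of this section, the expected counting measure of minimizing pairs with $K(x)=j$ converges to*

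$$\rho_E\big(-\nabla\varphi^\mu(x),\chi(x)\big)\,a_j^E(x,\mu)\,dx\,d\mu$$

*in total variation on bounded subsets of $X^\circ\times\mathbb R^E_+$. For almost every $(x,\mu)$ at which $A$ is positive semidefinite on $\mathcal T=\ker D\chi_E(x)$,*

$$\sum_ja_j^E\,t^j=\operatorname{vol}(\nabla\chi_E)^2\,\det\big((A+tB_+)|\mathcal T\big).$$

PROOF. We go through the steps of Theorem 1. Choose patterns for $h^\mu$, so that $N_S$ now consists of pairs $(x,\mu)$. At such a pair, the branches of the bases in $S_l$ coincide at $x$. Hence near $(x_0,\mu_0)$ the set $N_S$ lies in $N\times\mathbb R^E$, where $N=\{\sigma^{\mu_0}=0\}$.

Let $\chi^s$ be the smooth combination of the branches of $\chi_r$ with the weights $s$. It equals $\chi_r$ on $N_S$. Replace $\Gamma$ by the map

$$(x,s,\mu)\mapsto(c,\beta_E)=\big(-\nabla_xL,\ \chi^s_E(x)\big).$$

Since $\sigma^\mu$ vanishes on the $\mu$-section of $N_S$, its gradients are normal to $N$ almost everywhere on that section. Split $T_xN$ into $\mathcal T'=\ker D\sigma\cap\ker D\chi_E^s$ and its orthogonal complement. The Jacobian is then, almost everywhere,

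$$
r^{-j}\,\frac{\operatorname{vol}(\nabla\sigma,\nabla\chi^s_E)^2}{\operatorname{vol}(\nabla\sigma)}\,\big|\det(\nabla_x^2L|\mathcal T')\big| .\tag{16}
$$

For bounded $\mu$ this is at most $Cr^{-j}\operatorname{vol}(\nabla\sigma)$. The null set arguments and the bound of Steps 1 and 2 therefore apply for each $\mu$ and can be integrated over $\mu$.

In Step 3 we may also assume $\mu>0$ and that (16) is nonzero. Then $N'=\{\sigma=0,\ \chi_E^s=\beta_E\}$ is a manifold near $x$, and it is feasible. Up to a constant, the objective is

$$L+c^Tx+\frac1r\sum_lk_l+\mu^T(\chi_{r,E}-\beta_E).$$

By Lemma 1(c) the branches agree on their walls, so $\chi_r-\chi^s=O(|\sigma|)$. If all walls are convex, the last two terms thus grow linearly with the distance from $N'$ on the feasible set.

Suppose instead that wall $l$ is concave. The gradients of each smooth piece of $\chi_{r,E}$ agree with $\nabla\chi^s_E$ modulo the $\nabla\sigma_i$. So there is a feasible curve from $x$ on which $\chi_{r,E}=\beta_E$, $\sigma_i=0$ for $i\ne l$, and $\sigma_l$ increases at unit rate. It gives first order descent. Hence $x$ is a local minimizer exactly when all walls are convex and $\nabla^2_xL|\mathcal T'\succ0$.

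In Step 4, formula (6) contributes a factor $\operatorname{vol}(\mathbf e)$, which turns the quotient in (16) into $w_1\cdots w_j\operatorname{vol}(\mathbf e,\nabla\chi^s_E)^2$. Integration over the inactive components of $\beta$ gives $\rho_E$. By the law of large numbers, $\chi^s(x)\to\chi(x)$ and $D\chi^s(x)\to D\chi(x)$. The product of the squared volume and $\det_+$ is continuous, also where the vectors become dependent. So (8) and dominated convergence give the limit. The last identity is Lemma 4 on $\mathcal T$, applied to the projections of the vectors $e$. □

Where the polynomial in Theorem 3 is nonzero, it factors as in (11), with $n-|E|$ factors. Each active upper level constraint thus removes one Bernoulli variable. For linear problems $A=0$, all remaining variables equal one, and $K=n-|E|$. This is the count behind Theorem 2 of [14].

## References

[1] Allende G.B., Still G., *Solving bilevel programs with the KKT-approach*, Mathematical Programming 138, 309-332, (2013).

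[2] Azaïs J.-M., Wschebor M., *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, (2009).

[3] Borcea J., Brändén P., Liggett T.M., *Negative dependence and the geometry of polynomials*, J. Amer. Math. Soc. 22, 521-567, (2009).

[4] Colesanti A., Hug D., *Hessian measures of semi-convex functions and applications to support measures of convex bodies*, Manuscripta Math. 101, 209-238, (2000).

[5] Crandall M.G., Ishii H., Lions P.-L., *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. 27, 1-67, (1992).

[6] Federer H., *Geometric Measure Theory*, Springer, Berlin, (1969).

[7] Günzel H., Jongen H.Th., Stein O., *Generalized semi-infinite programming: on generic local minimizers*, J. Global Optim. 42, 413-421, (2008).

[8] Jiang X., He C., Hong M., Zhang S., *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409, (2026).

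[9] Jongen H.Th., Shikhman V., *Bilevel optimization: on the structure of the feasible set*, Mathematical Programming 136, 65-89, (2012).

[10] Koenker R., Bassett G., *Regression quantiles*, Econometrica 46, 33-50, (1978).

[11] Mei S., Bai Y., Montanari A., *The landscape of empirical risk for nonconvex losses*, Ann. Statist. 46, 2747-2774, (2018).

[12] Schneider R., Weil W., *Stochastic and Integral Geometry*, Springer, Berlin, (2008).

[13] Scholtes S., *Introduction to Piecewise Differentiable Equations*, Springer, New York, (2012).

[14] Stein O., Still G., *On generalized semi-infinite optimization and bilevel optimization*, European Journal of Operational Research 142, 444-462, (2002).
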